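# Impact of Precomputed Schedules on Multi-hop Wireless Throughput: A Square-Root Law for Reversible Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much throughput is lost if the sets of links that may transmit together must be listed before the traffic is known? The lower bound of Jain, Padhye, Padmanabhan and Qiu uses such a list, drawn at random from the conflict graph. We determine how good a list can be, for $N$ single-radio nodes with unit-capacity links and multipath routing.

Call a network *reversible* if reversing all the links of a conflict-free set gives another conflict-free set. We show that in every reversible network, the single links together with $O(\sqrt{N\log N})$ further sets achieve the optimal throughput to within a factor $O(\sqrt{N\log N})$, for all workloads at once. No geometry is assumed, but finding the sets may take exponential time.

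The exponent $1/2$ is optimal for lists of polynomial length. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, it is also optimal for polynomial-time algorithms that may preprocess the network without limit. Without reversibility the exponent is $1$. For polynomially many random samples, the worst-case exponent is $1$ in reversible networks, and $2/3$ in the plane with identical ranges and an 802.11-style MAC.

**Keywords:** conflict graph, independent sets, multi-commodity flow, preprocessing

## 1. INTRODUCTION

Jain et al. [12] describe wireless interference by a conflict graph, whose independent sets are the groups of links that can be active together. To obtain a feasible throughput, they collect a list of independent sets. A linear program then chooses the routes and divides time among the listed sets. The sets come from a random greedy procedure that never looks at the traffic.

Ignoring the traffic suits a static mesh, where the conflict graph lasts for months and the workload changes by the minute. One could spend a great deal of effort on a single list and reuse it. This leads to our question: *how good can a short list be, if it must serve every workload?*

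There is a trivial answer. An independent set has at most $N/2$ links, so activating one link at a time loses at most a factor $N/2$. Two facts suggest that little more is possible. Optimal throughput is NP-hard to approximate within $N^{1-\epsilon}$. Also, if each flow must use its direct link, some networks force every polynomial list to lose a factor $\Omega(N/\log N)$.

We show that relaying changes the answer. In a reversible network, a few well-chosen independent sets can imitate all the others by carrying their traffic along detours. For single radios, unit capacities and multipath routing, our results are as follows.

- In a reversible network, the single links and $O(M)$ further sets lose a factor $O(N\log N/M)$, for $\log_2N\le M\le\sqrt{N\log N}$. This is optimal in the worst case, up to a constant.
- Longer lists help very little. For $N^3\le K\le 2^N$, the worst-case loss of the best $K$ sets in a reversible network is $\sqrt{N/\log K}$, to within a factor $O(\log N)$.
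- Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no other way of preprocessing the network gives a polynomial-time algorithm with a smaller exponent.
- The random lists of [12] can be polynomially worse than the best lists, even in the plane.

Section 2 reviews earlier work. Section 3 gives the hardness result and the construction. Section 4 examines the limits of lists and of random sampling, and Section 5 concludes. Proofs are in the appendices.

## 2. RELATED WORK

Jain et al. [12] prove that throughput is hard to approximate, and study the convergence of their lower bound experimentally. They give no guarantee for a list of bounded length. Column generation, as used by Björklund et al. [7], selects sets for one given workload. Wan [17] gives approximation schemes for geometric interference models, again for a given workload.

The closest work is that of Feige and Jozeph [10] on optimization with preprocessing. As Bazzi et al. [4] observe, it yields, for each $n$-vertex graph, a small linear program that approximates weighted independent set within $O(\sqrt n)$. Square-root bounds also hold for approximating symmetric convex bodies by polytopes with few vertices [3]. However, a conflict graph can have $\Theta(N^2)$ vertices, so these results give only the trivial exponent $1$ here.

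Feige and Jozeph also prove that some hardness survives preprocessing. To obtain the exact exponents, we apply the standard reductions of [6, 9] to a theorem of Austrin, Brown-Cohen and Håstad [1], which strengthens one of Chan [8].

Relaying is known to compensate for a fixed schedule in load-balanced switches [13]; see Bentert et al. [5] for recent results. There, all pairs of nodes can be connected and there is no interference between disjoint links. We allow arbitrary connectivity and conflict graphs.

Our main lemma lets each node pay for a logarithmic number of splittings of its neighborhood. Similar accounting appears in lower bounds for two-query locally decodable codes [11], in cut-matching games [14], and in expander decomposition. The hypercube is a standard extremal example in these settings. For flows, the usual expander decomposition has overhead $O(\log^2N)$, recently reduced to $\log^{1+o(1)}N$ by Bansal et al. [2]. We construct no decomposition and pay a single logarithm, by smoothing distances with exponential weights as in [15].

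## 3. CHOOSING INDEPENDENT SETS BEFORE THE WORKLOAD

### 3.1 Background and Terminology

A *network* consists of $N\ge2$ nodes, directed links of unit capacity, and a conflict graph on the links. There is at most one link per ordered pair of nodes. Links that share a node conflict, so every independent set is a matching. The other conflicts are arbitrary.

The network is *reversible* if the reverse of each link is a link, and the reverse $\bar I$ of each independent set $I$ is independent.

In a *planar 802.11 network*, the nodes are points in the plane, and nodes within distance $R$ are linked. Two links conflict if an endpoint of one is within distance $R'\ge R$ of an endpoint of the other. Such networks are reversible. So are networks with identical ranges under the receiver-only protocol model of [12].

A *list* $\mathcal D$ is a collection of independent sets. Write $\mathbf x_J$ for the indicator vector of $J$. A vector of end-to-end rates $r=(r_{uv})$ is *feasible for $\mathcal D$* if some multi-commodity flow carries it with link loads at most
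$$\sum_{J\in\mathcal D}\lambda_J\mathbf x_J,\qquad\text{where }\lambda\ge0,\quad\sum_J\lambda_J\le1 .$$
This is the linear program of [12]. We call $r$ *feasible* if it is feasible for the list of all independent sets.

The *loss* of $\mathcal D$ is the least $C$ such that $r/C$ is feasible for $\mathcal D$ whenever $r$ is feasible. A list of loss $C$ approximates total, weighted and max-min throughput within a factor $C$, for every workload. All our lower bounds already hold for the total throughput of greedy sources.

### 3.2 Hardness Result

Replace each vertex of a graph by an isolated pair of linked nodes, and each edge by conflicts between the corresponding links. By [18], this makes throughput NP-hard to approximate within $N^{1-\epsilon}$, even in reversible networks. We first ask how much of this hardness remains if the network is known in advance.

An *algorithm with preprocessing* receives a network, a workload, and a string of polynomial length that depends arbitrarily on the network alone. It must then run in polynomial time. Solving the linear program for a stored polynomial list is one example.

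**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $\epsilon>0$. No algorithm with preprocessing approximates the optimal total throughput within $N^{1/2-\epsilon}$ on all reversible networks, or within $N^{1-\epsilon}$ on all networks.*

Appendix A contains the proof.

### 3.3 Constructing the List

Assign lengths $y\ge0$ to the links, and let $\operatorname{dist}_y$ be the resulting directed distance. For any function $g$ on pairs of nodes, write $g(I)=\sum_{uv\in I}g(u,v)$. Given a list $\mathcal D$, put
$$h(y)=\max_{J\in\mathcal D}y(J).$$

An independent set $I$ is *$C$-violated* if $\operatorname{dist}_y(I)>C\,h(y)$ for some $y\ge 0$. By duality, this means that the list cannot simultaneously carry rate $1/C$ between the ends of each link of $I$, even using detours.

Fix positive integers $t$ and $M$, and set
$$C=\frac{4N\ln N}{tM}+2M+2. \tag{1}$$
The procedure has two steps.

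1. List all independent sets with at most $t$ links.
2. While some independent set $I$ is $C$-violated, add $I$ and $\bar I$ to the list.

**Theorem 2.** *In a reversible network, the procedure stops after fewer than $M$ rounds, however the violated sets are chosen. The final list has loss at most $C$. In particular:*

*(a) The single links and $O(\sqrt{N\log N})$ further sets have loss $O(\sqrt{N\log N})$.*

*(b) For $N^3\le K\le2^N$, some list of at most $K$ sets has loss $O\big(\sqrt{N/\log K}\cdot\log N\big)$.*

Each round produces a matching that is long in a metric in which all earlier matchings are short. The following inequality limits how often this can happen.

**Lemma 1.** *Let $I_1,\dots,I_M$ be matchings on $N$ points. Let $d_1,\dots,d_M$ be pseudometrics on these points with values in $[0,1]$. Then*
$$\sum_{j}d_j(I_j)\ \le\ 2N\ln N+2\sum_{i<j}d_j(I_i).$$

Both statements are proved in Appendix B.

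Because the order of the rounds is arbitrary, the list can also be built while the network operates. For a given workload, an optimal dual solution $y$ of the total-throughput program has value $h(y)$ and places each source at distance at least $1$ from its destination. If no set is $C$-violated for this $y$, the optimal throughput is at most $C\,h(y)$. Otherwise we add a violated set and its reverse, and solve again. Fewer than $M$ additions occur over any sequence of workloads.

### 3.4 Other Generalizations

The following extensions are justified in Appendix B.3.

**Other interference models:** Theorem 2 holds for any family of schedulable matchings that is closed under subsets and reversal. An example is the physical model with single radios, if both a set and its reverse must meet the signal-to-noise threshold.

**Multiple radios, channels and rates:** Suppose that a reversible network has parallel links, and that each node can use at most $\rho$ links at once. Suppose also that capacities lie in $[1,2^L)$ for an integer $L$, and are equal in the two directions. Then the single links and $O(\sqrt{\rho LN\log N})$ further sets have loss $O(\sqrt{\rho LN\log N})$.

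**A fixed frame:** The loss $O(\sqrt{N\log N})$ can be achieved without adapting the time shares of the further sets. Half of the time is reserved for a fixed round-robin frame. In the other half, one link transmits at a time. Only the routes and the choice of single links depend on the workload.

### 3.5 Summary

Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, preprocessing lowers the approximation exponent of reversible networks from $1$ to exactly $1/2$. The linear program of [12] attains this exponent when it is given the right list.

## 4. RESULTS

We now turn to lower bounds that need no complexity assumption. Throughout this section, $N$ is sufficiently large.

### 4.1 Tradeoff Between List Length and Throughput

**Theorem 3.** *Let $\log_2N\le M\le N^{2/3}$ and $2\le K\le2^N$.*

*(a) In some reversible network, every list with at most $M$ sets of two or more links has loss $\Omega(N\log N/M)$.*

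*(b) In some planar 802.11 network, every list of $K$ sets has loss $\Omega(\sqrt{N/\log K})$.*

*(c) In some network with one-way links, every list of $K$ sets has loss $\Omega(N/\log K)$. The same holds in some reversible network if relaying is forbidden.*

The proof is in Appendix C. Part (a) matches (1) with $t=1$, up to a constant, for $M\le\sqrt{N\log N}$. Part (b) shows that a further polynomial improvement requires $2^{N^{\Omega(1)}}$ sets. Part (c) shows that Theorem 2 needs both reversibility and relaying.

### 4.2 Convergence of Random Sampling

One unit of *effort* in [12] scans the links in a uniformly random order. It keeps each link that conflicts with none of those already kept, and lists the resulting set.

**Theorem 4.** *Let $N^4\le K\le2^N$, and consider the list produced by $K$ units of effort. Each of the following bounds holds with probability $1-o(1)$.*

*(a) In some reversible network, the loss is $\Omega(N/\log K)$.*

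*(b) In some planar 802.11 network, the loss is $\Omega((N/\log K)^{2/3})$.*

*(c) In any given planar 802.11 network, the loss is $O((N\log N/\log K)^{2/3})$.*

The proof is in Appendix D. Sampling suffers because it treats all links equally. A cluster of $q$ idle nodes contributes about $q^2$ links, and these crowd out a useful link nearby.

| Networks | Random list | Best list | Best algorithm with preprocessing |
|---|---|---|---|
| All | 1 | 1 | 1 |
| Reversible | 1 | 1/2 | 1/2 |
| Planar 802.11 | 2/3 | 1/2 | 0, by [17] |

**Table 1:** The worst-case loss or approximation ratio is $N^{\gamma\pm o(1)}$, with $\gamma$ as shown. Lists have polynomial length at least $N^4$. The first two entries of the last column assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

### 4.3 Discussion of Limitations

Our results concern the worst case, and do not contradict the good convergence observed on small networks in [12]. We keep that paper's central scheduler, and we rely on multipath routing without any limit on delay.

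By Section 3.2, the list of Theorem 2(a) cannot be found in polynomial time unless $\mathrm P=\mathrm{NP}$. The theorem is most useful when the conflict graph has no geometry to exploit, since planar 802.11 networks admit better algorithms that do not use a fixed list.

Finally, the bounds in Theorems 2(b) and 3(b) differ by a factor of order $\log N$. We have not closed this gap.

## 5. CONCLUSION AND FUTURE WORK

In a reversible single-radio network with unit capacities, the single links and roughly $\sqrt N$ other independent sets serve every workload to within a factor of roughly $\sqrt N$. No polynomial list has a better worst-case exponent. The saving comes from relaying, which enters the proof through the triangle inequality.

Two questions remain. Does some polynomial list always have loss $O(\sqrt N)$ in such networks? And what is the best loss if every flow must follow a single path?

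## APPENDIX

## A. PROOF OF THEOREM 1

Let $k\ge7$ be one less than a power of two. The Hadamard predicate on $k$ bits accepts $k+1$ strings, which form a pairwise independent subgroup. We use the following case of the results of [1].

> For every $\eta>0$, there is a polynomial-time reduction from 3SAT to systems of constraints, each applying the Hadamard predicate to $k$ literals. If the formula is satisfiable, some assignment satisfies at least a $1-\eta$ fraction of the constraints. Otherwise, none satisfies more than a $(k+1)2^{-k}+\eta$ fraction. The variables in each constraint depend only on the size of the formula. Only the signs of the literals depend on the formula itself.

Take $\eta=2^{-k}$. The first fraction is then at least $1/2$, and the second is $\sigma=(k+2)2^{-k}<1/2$.

Fix the size of the formula. Let $b$ be the number of bits needed to specify an assignment together with all the signs. Put
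$$p=\lceil\log_2b\rceil,\qquad T=\lceil24b\,\sigma^{-p}\rceil .$$
Since $b\le2^p$, we have $T\le25\cdot2^{kp}$.

**Amplification.** Draw $T$ independent $p$-tuples of independently chosen constraints. Fix an assignment and signs that satisfy a fraction $\phi$ of the constraints. The number $S$ of fully satisfied tuples is binomial with mean $\phi^pT$. Chernoff bounds give the following.

- If $\phi\le\sigma$, then $S\le2\sigma^pT\le50b$, except with probability $e^{-8b}$.
- If $\phi\ge1/2$, then $S\ge2^{-p-1}T\ge12b$, except with probability $e^{-3b}$.

There are $2^b$ choices of assignment and signs. We can therefore fix tuples for which these conclusions hold for all choices.

**Reversible networks.** For each tuple $\ell$, consider each string $a\in\{0,1\}^{kp}$ of values for its variable occurrences. Create two new nodes for $(\ell,a)$, linked in both directions. Distinct links belonging to $(\ell,a)$ and $(\ell',a')$ conflict if $\ell=\ell'$, or if $a$ and $a'$ give different values to some variable. The network is reversible, has $N\le50\cdot2^{2kp}$ nodes, and depends only on the size of the formula.

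The formula determines the workload. Place one flow across $(\ell,a)$ whenever $a$ is self-consistent and satisfies all constraints of $\ell$. The optimal throughput is the largest number of mutually compatible flows. This equals the largest number of tuples satisfied by one assignment.

The optima in the satisfiable and unsatisfiable cases therefore differ by a factor of at least
$$\frac{2^{-p-1}T}{50b}\ \ge\ \frac{(2\sigma)^{-p}}5\ =\ 2^{(k-O(\log k))p}.$$
For a large enough constant $k$, this exceeds $N^{1/2-\epsilon}$. The network and its preprocessing string have polynomial size. Using them as advice, an algorithm with ratio $N^{1/2-\epsilon}$ would place 3SAT in $\mathrm{P/poly}$.

**General networks.** Create one sender for each tuple, and $W=100\cdot2^{kp}\ge4T$ receivers numbered modulo $W$. Choose independent uniform offsets $z_\ell$. Reading $a$ as an integer, represent $(\ell,a)$ by a one-way link from sender $\ell$ to receiver $a+z_\ell$. Keep the earlier conflicts and workload, and add conflicts at shared receivers. No relaying is possible, so the optimum in the unsatisfiable case is still at most $50b$.

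Now fix an assignment and signs with $\phi\ge1/2$. The $S$ corresponding links have independent uniform receivers. Each receiver differs from all earlier ones with conditional probability at least $3/4$. Hence at least $S/2$ distinct receivers occur, except with probability $e^{-S/8}<2^{-b}$.

Some choice of offsets thus works for all assignments and signs. The gap shrinks by at most a factor $2$, while now $N\le125\cdot2^{kp}$. For large $k$ the gap exceeds $N^{1-\epsilon}$. ∎

## B. PROOF OF THEOREM 2

### B.1 Proof of Lemma 1

We add the pseudometrics from last to first. For $0\le j\le M$, let
$$D_j=d_{j+1}+\dots+d_M,\qquad Z_j(v)=\sum_we^{-D_j(v,w)} .$$
Then $Z_M(v)=N$ and $Z_0(v)\ge1$. The numbers $\delta_j(v)=\ln Z_j(v)-\ln Z_{j-1}(v)$ are nonnegative, and they telescope to give
$$\sum_{j=1}^M\sum_v\delta_j(v)\le N\ln N. \tag{2}$$

Fix $j$. For each point $v$, define the probability distribution $\pi_v(w)=e^{-D_j(v,w)}/Z_j(v)$. We have $-\ln x\ge1-x$ for $x>0$, and $1-e^{-x}\ge x/2$ for $x\in[0,1]$. Therefore
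$$\delta_j(v)=-\ln\sum_w\pi_v(w)e^{-d_j(v,w)}\ \ge\ \frac12\sum_w\pi_v(w)\,d_j(v,w). \tag{3}$$

Let $uv\in I_j$ and $a=D_j(u,v)$. The triangle inequality for $D_j$ gives
$$e^{-D_j(u,w)}\ge e^{-a}e^{-D_j(v,w)}\qquad\text{and}\qquad Z_j(u)\le e^aZ_j(v).$$
Hence $\pi_u(w)\ge e^{-2a}\pi_v(w)$ for all $w$. Apply (3) at $u$ and at $v$, and then the triangle inequality for $d_j$:
$$
\begin{aligned}
2\delta_j(u)+2\delta_j(v)&\ge e^{-2a}\sum_w\pi_v(w)\big(d_j(u,w)+d_j(v,w)\big)\\
&\ge e^{-2a}d_j(u,v)\\
&\ge d_j(u,v)-2a .
\end{aligned}
$$
The last step uses $e^{-2a}\ge1-2a$ and $d_j\le1$.

Each point lies in at most one pair of $I_j$. Summing over these pairs gives
$$d_j(I_j)\le2\sum_v\delta_j(v)+2D_j(I_j).$$
Finally, sum over $j$, and use (2) together with $\sum_jD_j(I_j)=\sum_{i<j}d_j(I_i)$. ∎

### B.2 Analysis of the Procedure

We need the standard duality for multi-commodity flows [16].

**Lemma 2.** *Let $Q$ be a polytope of nonnegative link-capacity vectors, and put $h(y)=\max_{x\in Q}y\cdot x$. A rate vector $r$ can be routed within some $x\in Q$ if and only if*
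$$\sum_{u,v}r_{uv}\operatorname{dist}_y(u,v)\le h(y)\quad\text{for all }y\ge0 .$$
*Consequently, suppose that $\operatorname{dist}_y(I)\le C\,h(y)$ for all $y\ge0$ and all independent sets $I$. Then $r/C$ can be routed within some $x\in Q$ for every feasible $r$.*

*Proof.* Pairs with rate zero are omitted from the sum. If a pair with positive rate has no path, both conditions fail.

Otherwise, consider the vectors that dominate the link loads of some routing of $r$. They form a nonempty, upward-closed polyhedron. For $y\ge0$, the minimum of $y\cdot f$ over this polyhedron is $\sum r_{uv}\operatorname{dist}_y(u,v)$. The polyhedron misses $Q$ exactly when some $y\ge0$ strictly separates the two. This proves the first claim.

For the second, route $r$ with loads $f\le\sum_I\lambda_I\mathbf x_I$. The triangle inequality along each flow path gives
$$\sum_{u,v}r_{uv}\operatorname{dist}_y(u,v)\le\sum_{\text{links }uv}f_{uv}\operatorname{dist}_y(u,v)\le\max_I\operatorname{dist}_y(I).$$
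Now apply the first claim to $r/C$. ∎

Take $Q$ to be the convex hull of the listed indicator vectors. Lemma 2 shows that the loss is at most $C$ when the procedure stops.

Suppose, for a contradiction, that the procedure completes $M$ rounds. Let $I_j$ be the violated set in round $j$, and let $y_j$ witness the violation. All single links are listed and $y_j\ne0$, so we can scale $y_j$ to make $h(y_j)=1$ for the list at the start of that round. Define
$$s_j(u,v)=\tfrac12\big(\operatorname{dist}_{y_j}(u,v)+\operatorname{dist}_{y_j}(v,u)\big),\qquad d_j=\min(1,\,t\,s_j).$$
Then $d_j$ is a pseudometric with values in $[0,1]$, even if some distances are infinite.

The list is always closed under reversal. So every set $J$ listed before round $j$ satisfies
$$s_j(J)\le\tfrac12\big(y_j(J)+y_j(\bar J)\big)\le1 .$$
In particular, $d_j(I_i)\le t$ for $i<j$.

On the other hand, $s_j(I_j)>C/2>1$. Thus $I_j$ is not yet listed, and it has more than $t$ links. Its $t$ longest links under $s_j$ form a listed set, so their total length is at most $1$. Each remaining link has length at most $1/t$ and is unaffected by the truncation. Hence
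$$d_j(I_j)\ge t\big(s_j(I_j)-1\big)>t(C/2-1).$$

Lemma 1 now gives
$$tM(C/2-1)<2N\ln N+tM(M-1).$$
By (1), the left side equals $2N\ln N+tM^2$. This is a contradiction.

For (a), take $t=1$ and $M=\lceil\sqrt{2N\ln N}\,\rceil$.

For (b), take $t=\lfloor\frac13\log_NK\rfloor$ and $M=\lceil\sqrt{2N\ln N/t}\,\rceil$. The list has at most $N^{2t}+2M\le N^{3t}\le K$ sets, and $C=O(\sqrt{N\ln N/t})$. ∎

### B.3 The Generalizations

**Other interference models.** The proof used only that schedulable sets are matchings and are closed under subsets and reversal.

**Multiple radios, channels and rates.** If each point lies in at most $\rho$ pairs of each $I_j$, the first term in Lemma 1 becomes $2\rho N\ln N$. Take $t=1$, and weight each link $e$ by its capacity $c_e$ in the definitions of $h$ and of a violated set. The single links ensure that $c_es_j(e)\le1$.

For $0\le k<L$, apply Lemma 1 to the links with capacity in $[2^k,2^{k+1})$, using the pseudometrics $\min(1,2^ks_j)$. Summing over $k$ shows that $M$ rounds imply
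$$MC/4<2\rho LN\ln N+M^2.$$
This fails for suitable $M$ and $C$ of order $\sqrt{\rho LN\log N}$.

**A fixed frame.** Give each added set the time share $1/(4M)$, and give the single links a total share of $1/2$. In Lemma 2 we then have
$$h(y)=\tfrac12\max_ey_e+\frac1{4M}\sum_{J\text{ added}}y(J).$$
Run the procedure with this $h$ and $t=1$, scaling each witness so that $h(y_j)=1/2$. Then $y_j\le1$ on every link, $\sum_{i<j}d_j(I_i)\le M$, and $d_j(I_j)>C/4$. So $M$ rounds imply
$$MC/4<2N\ln N+2M^2.$$
This fails for suitable $M$ and $C$ of order $\sqrt{N\log N}$.

## C. PROOF OF THEOREM 3

Here and in Appendix D, unused nodes are isolated, and $\kappa=\lceil\log_2K\rceil$. If a construction has cluster size zero, the claimed bound is a constant and holds trivially. We use the following Chernoff bound. If $X$ is stochastically dominated by a sum of independent indicators with total mean at most $\kappa$, then
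$$\Pr[X\ge6\kappa]\le2^{-6\kappa}\le K^{-6}. \tag{4}$$

**(a)** Let $g=\lceil4(M+1)/\log_2N\rceil$ and $q=\lfloor\log_2(N/g)\rfloor$. For large $N$ we have $q\ge\frac14\log_2N$, and so $gq>M$.

Take $g$ disjoint hypercubes of dimension $q$, with links in both directions along each edge. A *class* consists of all links of one cube along one coordinate. Two links are compatible exactly when they lie in the same class and share no node. This network is reversible.

Every independent set lies in a single class, and there are more than $M$ classes. So some class contains no listed set of two or more links. Place one flow across each of its $2^{q-1}$ edges. The optimal throughput is at least
$$2^{q-1}\ge N/(4g)=\Omega(N\log N/M).$$
Every route of these flows uses a link of the class, and each listed set has at most one such link. The list therefore achieves at most $1$.

**(b)** Let $q=\lfloor\sqrt{N/(2\kappa)}\rfloor$. Form $\kappa q$ clusters, each with a hub and $q$ clients inside a disk of diameter $R$. Place the clusters more than $R'$ apart. An independent set has at most one link in each cluster.

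Choose a uniformly random client in each cluster, and let it send to its hub. The optimal throughput is $\kappa q$. For a fixed listed set, the number of chosen clients that transmit is a sum of independent indicators with mean at most $\kappa$. By (4), some choice of clients makes this number less than $6\kappa$ for all $K$ sets. The loss is at least $q/6$.

**(c)** Take $n=\lfloor N/2\rfloor$ senders and $n$ receivers, with a link from each sender to each receiver. Links conflict only when they share a node. Let the workload be a uniformly random perfect matching, so that the optimal throughput is $n$.

A fixed independent set contains $j$ or more workload links with probability at most $1/j!$. Since $(\kappa+2)!>K$, some workload meets every listed set in at most $\kappa+1$ links. The loss is at least $n/(\kappa+1)$. The same argument applies if the reverse links are added and relaying is forbidden. ∎

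## D. PROOF OF THEOREM 4

One unit of effort is equivalent to repeatedly choosing a uniformly random link among those compatible with all earlier choices.

**(a)** Let $n=\lfloor N/5\rfloor$. Take nodes $u_i,v_i,w_i$ for $1\le i\le n$, and a pool of $2n$ further nodes. Group $i$ consists of the links in both directions between $u_i$ and $v_i$, and between $w_i$ and each pool node. Links conflict if they share a group or a node. This network is reversible. The workload consists of the flows $u_i\to v_i$, and its optimal throughput is $n$.

A sample is completed in at most $n$ steps. Before each step, at least $n$ pool nodes are free. Given the history and the group $i$ of the next link, that link is $u_i\to v_i$ with probability at most $1/n$. The number of workload links in a sample is thus dominated by a binomial variable of mean $1$.

By (4), all $K$ samples have fewer than $6\kappa$ workload links, except with probability $K^{-5}$. The loss is then at least $n/(6\kappa)$.

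**(b)** Let $q=\lfloor(N/(3\kappa))^{1/3}\rfloor$. A cluster has a source at $(0,0)$, its destination at $(R,0)$, and $q$ idle nodes within distance $R/4$ of $(3R/2,0)$. Take $\kappa q^2$ translated copies, more than $R'$ apart. The optimal throughput is $\kappa q^2$.

A cluster has more than $q^2$ links, and only one of them leaves the source. Every link has an endpoint among the destination and the idle nodes, which form a set of diameter at most $R$. So all links of a cluster conflict.

Each sample therefore contains one uniformly random link from each cluster, independently across clusters. By (4), fewer than $6\kappa$ sources transmit in every sample, except with probability $K^{-5}$. The loss is then at least $q^2/6$.

**(c)** Let $t=\lfloor\frac14\log_NK\rfloor$, so that $K\ge N^{2t+2}$. For a link $e$, let $\nu(e)$ be the number of nodes within distance $3R'$ of its sender. With probability $1-o(1)$, the list has the following two properties.

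1. *Every independent set with at most $t$ links is contained in a sample.* Such a set comes first in the random order with probability at least $N^{-2t}$. It is missed by all samples with probability at most $e^{-N^2}$, and there are at most $N^{2t}\le2^N$ such sets.

2. *Every link $e$ lies in at least $K/(2\nu(e)^2)$ samples.* Both ends of $e$, and of every link conflicting with it, are among the $\nu(e)$ nodes counted. So $e$ precedes all its conflicting links with probability at least $\nu(e)^{-2}$. By a Chernoff bound, the failure probability for each link is at most $e^{-N^2/8}$.

Now let $I$ be any independent set. Its senders are more than $R'$ apart, so by an area comparison at most $49$ of them lie within $3R'$ of any node. Hence $\sum_{e\in I}\nu(e)\le49N$.

Put $\tau=(N/t)^{1/3}$. By the second property, running the uniform mixture of the samples for time $2\tau^2$ gives a unit of service to every link with $\nu(e)\le\tau$. At most $49N/\tau$ links of $I$ remain. By the first property, they can be served $t$ at a time, in total time at most $\lceil49N/(\tau t)\rceil=O(\tau^2)$.

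Thus the list reproduces one time unit of any independent set in time $O(\tau^2)$. Its loss is $O((N\log N/\log K)^{2/3})$. ∎
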